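# Minimax Density Estimation by Tail-Weighted Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching fits a kernel exponential family by solving one linear system, with no normalizing constant. Its criterion measures error in the gradient of the log density, and it has not been known whether the fitted density converges at the optimal rate. We answer this question for Sobolev kernels of order $s$ on $\mathbb R^d$ and base densities $q$ with Gaussian-type tails. The standard ridge estimator is minimax optimal in total variation and, for $d\ge3$, in $W_1$. In Kullback–Leibler divergence it is polynomially suboptimal for every value of the ridge parameter. When $d\ge2$, its best exponent is exactly the minimax exponent for smoothness $s-1$. Weighting the criterion by $q^{-\theta}$ removes this loss at no extra computational cost, and the threshold for the weight is $\theta=1/s$. For $d\ge3$, one weighted estimator is simultaneously minimax optimal in Kullback–Leibler, Hellinger, total variation, $W_1$ and $W_2$ loss, without logarithmic factors.

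## 1 Introduction

Methods for fitting unnormalized models trade statistical accuracy against tractability. Penalized and sieve likelihood estimators of a smooth log density have a well-developed rate theory (Silverman, 1982; Barron and Sheu, 1991), but they require a normalizing constant. Score matching removes that constant through integration by parts (Hyvärinen, 2005). In a kernel exponential family (Canu and Smola, 2006), the ridge-penalized score matching estimator solves a finite linear system (Sriperumbudur et al., 2017).

The statistical price of this convenience is not understood. The criterion is a Fisher divergence, whereas a density estimate is usually judged in Kullback–Leibler (KL), Hellinger, total variation or Wasserstein loss. The KL bound of Sriperumbudur et al. (2017) needs a source condition and is never faster than $n^{-1/2}$. A logarithmic Sobolev inequality converts Fisher bounds into KL bounds, but it passes on the slower rate for estimating a derivative. These results leave open whether score matching is a minimax-optimal density estimator.

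We study this question for Sobolev kernels on $\mathbb R^d$, including Matérn kernels, and find that the answer depends on the tails. In the bulk of the distribution, matching gradients loses nothing in rate. In the tails, a single ridge parameter smooths too much. Total variation does not register this error, but KL divergence does. Multiplying the criterion by a small negative power of the base density restores the balance.

The paper makes three contributions.

1. **Transfer.** We bound the error of penalized score matching in weak norms through a dual elliptic equation (Theorem 1).

2. **Optimal rates.** The standard estimator attains the minimax rates in total variation and, for $d\ge3$, in $W_1$. With weight $q^{-\theta}$ and $1/s<\theta<(d+2)/(2s+d)$, score matching attains the minimax KL rate $n^{-2s/(2s+d)}$. For $d\ge3$, part of this range also gives the minimax $W_2$ rate (Theorem 2).

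3. **Necessity of weighting.** For $\theta<1/s$, no ridge parameter attains the minimax KL rate, even if it is chosen with knowledge of the data and the truth. For the standard estimator and $d\ge2$, the best exponent is $2(s-1)/\{2(s-1)+d\}$ (Theorem 3).

Section 2 defines the estimator and compares it with earlier work. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplement.

## 2 Tail-weighted score matching

### 2.1 Kernel exponential families

Let $q$ be a known density on $\mathbb R^d$ and let $\mathcal H$ be a reproducing kernel Hilbert space. For $f\in\mathcal H$, put
$$p_f=\frac{q\,e^f}{\int q\,e^f}.$$
We observe independent $X_1,\dots,X_n$ with density $p^*=p_{f^*}$. Expectation under $p^*$ is denoted by $P$, and the empirical average by $P_n$.

### 2.2 Weighted criterion and estimator

Fix $\theta\in[0,1/2)$ and set $w=q^{-\theta}$. The population criterion is $\frac12P[w|\nabla f-\nabla f^*|^2]$.

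**Training loss.** After integration by parts, the unknown $f^*$ enters only through the sampling law and an additive constant. For $\lambda>0$, define
$$
\hat f_\lambda=\arg\min_{f\in\mathcal H}\;P_n\Big[w\Big\{\tfrac12|\nabla f|^2+\Delta f+(1-\theta)\nabla\log q\cdot\nabla f\Big\}\Big]+\frac\lambda2\|f\|_{\mathcal H}^2,
\qquad \hat p_\lambda=p_{\hat f_\lambda}.
\tag{1}
$$
The case $\theta=0$ is the estimator of Sriperumbudur et al. (2017). For every $\theta$, the quadratic data term has rank at most $nd$, so (1) reduces to a linear system of size $nd$.

**Error equation.** Put $\rho=wp^*$ and define
$$
\mathcal E(u,v)=P[w\nabla u\cdot\nabla v],\qquad \mathcal E_n(u,v)=P_n[w\nabla u\cdot\nabla v],
$$
$$
Lv=-w(\Delta v+\nabla\log\rho\cdot\nabla v),\qquad N(v)=P_nLv.
$$
We write $\mathcal E(v)=\mathcal E(v,v)$, and likewise for $\mathcal E_n$. Since $p^*Lv=-\operatorname{div}(\rho\nabla v)$, we have $PLv=0$. The first-order condition for (1) says that $e=\hat f_\lambda-f^*$ satisfies
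$$
\mathcal E_n(e,v)+\lambda\langle e,v\rangle_{\mathcal H}=N(v)-\lambda\langle f^*,v\rangle_{\mathcal H},\qquad v\in\mathcal H.
\tag{2}
$$

**Design rationale.** The following heuristic explains the weight and is not used in the proofs. Let $\mathcal H$ be a Sobolev space of order $s$, and write $\lambda=h^{2s-2}$. Near $x$, the criterion gives frequency $\omega$ the weight $q^{1-\theta}\omega^2$, while the penalty gives it $\lambda\omega^{2s}$. The fit therefore resolves features down to the scale
$$h(x)=h\,q(x)^{-(1-\theta)/(2s-2)}.$$
Missing a feature of unit norm at that scale costs
$$q(x)h(x)^{2s}=h^{2s}\,q(x)^{(s\theta-1)/(s-1)}$$
in KL divergence. This remains of order $h^{2s}$ in the tails only when $\theta\ge1/s$.

### 2.3 Comparisons with score and diffusion estimators

**Score matching.** Sutherland et al. (2018) obtain the rates of Sriperumbudur et al. (2017) with a Nyström approximation. Zhou et al. (2020) and Bonis et al. (2026) study rates for the score itself. Koehler et al. (2023) relate the parametric efficiency of score matching to isoperimetric constants. The loss in Theorem 3 has a different cause, since all densities in our model share one Poincaré constant.

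**Weighted criteria.** Weighted score matching is well established (Hyvärinen, 2007; Yu et al., 2019; Barp et al., 2019), and Qin and Risteski (2024) interpret weights as preconditioners. What is new here is the effect of the weight on the nonparametric rate, and the threshold $1/s$.

**Smoothed criteria.** Diffusion estimators reach minimax or nearly minimax rates by estimating scores at many noise levels (Oko et al., 2023; Miyatake, 2026). Tian and Shen (2026) obtain the minimax $W_2$ rate from one noise level, on a compact manifold with density bounded below. They pass from an energy bound to a weak-norm bound through a dual elliptic equation, a device that goes back to Aubin (1967) and Nitsche (1968). We use the same device for an unsmoothed criterion whose elliptic operator degenerates in the tails.

## 3 Theory

We first give a transfer bound that does not depend on the form of the kernel. We then apply it to Sobolev kernels and show that the weight is needed.

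### 3.1 Model and risk

**Assumption 1 (Base density).** The density is $q=e^{-V}$, where $V\in C^2(\mathbb R^d)$ has bounded Hessian and $\langle x,\nabla V(x)\rangle\ge c|x|^2-C$ for some $c,C>0$.

**Assumption 2 (Sobolev kernel).** The space $\mathcal H$ equals $H^s(\mathbb R^d)$ with an equivalent Hilbert norm, for some real $s>d/2+2$. The truth satisfies $\|f^*\|_{\mathcal H}\le R$, where $R>0$ is fixed.

Assumption 1 covers nondegenerate Gaussians and their finite mixtures with a common covariance. The condition on $s$ makes evaluation of second derivatives continuous on $\mathcal H$, as (1) requires.

All probability statements are uniform over the ball in Assumption 2. In particular, $Y_n=O_P(a_n)$ means
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{f^*}\Pr(|Y_n|>Ma_n)=0.$$
For a positive function $m$, the space $H^k(m)$ consists of functions whose derivatives up to order $k$ lie in $L^2(m\,dx)$.

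### 3.2 General score-to-density transfer

Let $\mathcal G$ be a separable Hilbert space continuously embedded in $L^2(P)$, and put
$$\|v\|_{\mathcal G^*}=\sup_{\|g\|_{\mathcal G}\le1}\operatorname{Cov}_P(g,v).$$
For $g\in\mathcal G$, let $z_g\in H^1(\rho)$ solve the dual equation
$$
\mathcal E(z_g,v)=\operatorname{Cov}_P(g,v)\quad\text{for all }v\in H^1(\rho),\qquad Pz_g=0.
\tag{3}
$$
Lemma S1 and the Riesz theorem give existence and uniqueness. Let $Z_\lambda g$ minimize
$$\mathcal E(z_g-v)+\lambda\|v\|_{\mathcal H}^2$$
over $v\in\mathcal H$, and let $A_\lambda^2$ be the supremum of the minimum value over $\|g\|_{\mathcal G}\le1$. Finally, put $K=\sup\{|\nabla v(x)|:x\in\mathbb R^d,\ \|v\|_{\mathcal H}\le1\}$.

**Theorem 1 (Score-to-density transfer).** For every $\lambda>0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$
\|e\|_{\mathcal G^*}\le R\sqrt\lambda\,A_\lambda+\sqrt{\frac2{n\alpha}}\Big\{\|LZ_\lambda\|_{\rm HS}+K\|e\|_{\mathcal H}\|w\nabla Z_\lambda\|_{\rm HS}\Big\}.
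\tag{4}
$$
The Hilbert–Schmidt norms are those of maps from $\mathcal G$ to $L^2(P)$.

The first term is the bias. It improves on the bound $R\sqrt\lambda$ for the gradient by the factor $A_\lambda$. The second term is the sampling error, and the third accounts for replacing $\mathcal E$ by $\mathcal E_n$.

### 3.3 Minimax rates

Put
$$h_n=n^{-1/(2s+d)},\qquad \bar\theta=\frac{d+2}{2s+d}.$$
Then $1/s<\bar\theta<1/2$. When $d\ge3$, we also have $2/(s+1)<\bar\theta$.

**Theorem 2 (Minimax rates of score matching).** Suppose Assumptions 1–2 hold, $0\le\theta<\bar\theta$, and $\lambda\asymp h_n^{2s-2}$.

1. For every such $\theta$, $\ \mathrm{TV}(p^*,\hat p_\lambda)=O_P(h_n^s)$. If $d\ge3$, also $W_1(p^*,\hat p_\lambda)=O_P(h_n^{s+1})$.
2. If $\theta>1/s$, then $\mathrm{KL}(p^*\|\hat p_\lambda)=O_P(h_n^{2s})$, and hence the Hellinger distance is $O_P(h_n^s)$. If $\theta=1/s$, these bounds hold up to a factor $n^\varepsilon$ for every $\varepsilon>0$.
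3. If $d\ge3$ and $\theta>2/(s+1)$, then $W_2(p^*,\hat p_\lambda)=O_P(h_n^{s+1})$.

**Remark on tuning.** The same $\lambda$ serves for all losses. Both $\lambda$ and $\theta$ can be chosen from $n$, $d$ and the order of the kernel, without knowing $R$.

### 3.4 Necessity of the weight

For $0\le\theta<1/s$, define
$$D=\max\Big\{d+\frac{2s-2}{1-\theta},\ 2s+\theta d\Big\}.$$
Then $D<2s+d$, so $1-d/D$ is smaller than the minimax exponent $2s/(2s+d)$. For $d\ge2$, the first entry attains the maximum.

**Theorem 3 (Rate below the threshold).** Suppose Assumptions 1–2 hold and $0\le\theta<1/s$.

1. There are truths $f_n^*$ with $\|f_n^*\|_{\mathcal H}\le R$ such that, for every $\varepsilon>0$,
$$\Pr\Big\{\inf_{\lambda>0}\mathrm{KL}(p_{f_n^*}\|\hat p_\lambda)\ge n^{-1+d/D-\varepsilon}\Big\}\longrightarrow1.$$
2. If $d\ge2$, then for every $\varepsilon>0$ some deterministic sequence $\lambda$ gives $\mathrm{KL}(p^*\|\hat p_\lambda)=O_P(n^{-1+d/D+\varepsilon})$.

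The infimum is inside the probability, so the lower bound covers cross-validation and oracle tuning. For $\theta=0$ and $d\ge2$, the exponent is $2(s-1)/\{2(s-1)+d\}$. The standard estimator thus loses exactly one derivative in KL divergence.

**Minimax comparison.** Proposition S1 shows that no estimator improves on the rates $h_n^s$, $h_n^{2s}$ and $h_n^{s+1}$ in Theorem 2. Table 1 compares the KL guarantees.

*Table 1. KL guarantees for kernel score matching.*

| Result | Weight | Truth | Rate |
|---|---|---|---|
| Sriperumbudur et al. (2017), general kernels | $1$ | Source condition of order $\beta>0$ | $n^{-\min\{1/2,\ \beta/(\beta+1)\}}$ |
| Theorem 3, $d\ge2$ | $1$ | Ball of $\mathcal H$ | $n^{-2(s-1)/(2(s-1)+d)+o(1)}$, sharp for this estimator |
| Theorem 2 | $q^{-\theta}$, $1/s<\theta<\bar\theta$ | Ball of $\mathcal H$ | $n^{-2s/(2s+d)}$, minimax |

**Proof strategy.** The solution of (3) has two more derivatives than $g$, and the weight improves its integrability in the tails. Truncating its wavelet expansion at a position-dependent scale bounds every term in (4). For the lower bound, we place one bump in the tail. A large $\lambda$ erases the bump. A small $\lambda$ forces the fit to correlate with the sampling noise more strongly than any density close to $p^*$ can.

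## 4 Discussion

Score matching attains the optimal density rates in Sobolev kernel exponential families once its criterion is weighted to match the tails. Without that weight, the same fit can be optimal in total variation and polynomially suboptimal in KL divergence.

Our upper bounds hold in probability, and we make no claim in expectation. For $d=1$, Theorem 3 proves suboptimality but does not identify the exact exponent. Necessity of the weight is proved for KL divergence only, so the threshold $2/(s+1)$ for $W_2$ is known only to be sufficient. Weights with $\theta\ge\bar\theta$, heavy-tailed base densities, Gaussian kernels and neural energy functions are not covered.

## Supplementary Materials

## A Proofs for Section 3

**Notation.** Throughout, $h=\lambda^{1/(2s-2)}$, $\sigma=2+d/2<s$, $v^\circ=v-Pv$, and
$$\|v\|_\lambda^2=\mathcal E(v)+\lambda\|v\|_{\mathcal H}^2.$$
Let $T$ and $T_n$ be the positive operators on $\mathcal H$ that represent $\mathcal E$ and $\mathcal E_n$. We identify $N$ with its representer in $\mathcal H$. Equation (2) becomes
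$$
e=-\lambda(T_n+\lambda)^{-1}f^*+\hat y_\lambda,\qquad \hat y_\lambda=(T_n+\lambda)^{-1}N.
\tag{S1}
$$

Constants in $\lesssim$ do not depend on $n$, $\lambda$ or $f^*$. We write $a\lessapprox b$ for $a\le n^{o(1)}b$. "With high probability" means with probability tending to one. The letter $\nu$ denotes a sufficiently small positive constant.

**Tail conventions.** Sobolev embedding gives $\|f^*\|_{C^2}\lesssim1$, so $p^*\asymp q$ and $\rho\asymp q^{1-\theta}$. Assumption 1 gives
$$c|x|^2-C\le V(x)\le C(1+|x|^2),\qquad c|x|-C\le|\nabla V(x)|\le C(1+|x|).$$
Hence, for fixed $k,\nu>0$ and $|x-y|\le k$,
$$
(1+|x|)^k+\frac{q(y)}{q(x)}\lesssim q(x)^{-\nu},\qquad \int q^\nu<\infty.
\tag{S2}
$$

The set $S_n=\{q\ge n^{-1}(\log n)^{-d}\}$ lies in a ball of radius $O(\sqrt{\log n})$. In any such ball, $q$ varies by a factor $n^{o(1)}$ over bounded distances. Splitting integrals at a large multiple of $\sqrt{\log n}$ gives
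$$
P(S_n^c)=o(1/n),\qquad \sup_{S_n}w(1+|x|)\lessapprox n^\theta,\qquad P[w(1+|x|)1_{S_n^c}]\lessapprox n^{\theta-1}.
\tag{S3}
$$
In particular, all observations lie in $S_n$ with high probability.

**Function-space conventions.** Fix an orthonormal basis $\{\psi_\iota\}$ of compactly supported wavelets of class $C^{\lceil s\rceil+1}$ (Meyer, 1992). The index $\iota$ has a level $j\ge0$ and a dyadic center $x_\iota$. Scaling functions are included in level zero. Put $q_\iota=q(x_\iota)$, $v_\iota=\int v\psi_\iota$, and
$$\|v\|_{k,b}^2=\sum_\iota2^{2jk}q_\iota^b\,v_\iota^2.$$
Then $\|v\|_{s,0}\asymp\|v\|_{\mathcal H}$ and $\|1\|_{s,\nu}<\infty$. For each $b>0$, the sum of $q_\iota^b$ over level $j$ is $O(2^{jd})$.

Apply the wavelet characterization of Sobolev spaces on enlarged unit cubes, and sum using (S2). For $k\in\{0,1,2,3\}$ and $k'>d/2$, this gives
$$
\|v\|_{k,b+\nu}\lesssim\|v\|_{H^k(q^b)},\qquad
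\|v\|_{H^k(q^{b+\nu})}\lesssim\|v\|_{k,b},\qquad
\sup_x q^{b+\nu}v^2\lesssim\|v\|_{k',b}^2.
\tag{S4}
$$
Since $|\nabla\log\rho|\lesssim1+|x|$, it follows that, for every constant $a$,
$$
\|Lv\|_{L^2(P)}\lesssim\|v-a\|_{2,1-2\theta-\nu},\qquad
\|w\nabla v\|_{L^2(P)}\lesssim\|v-a\|_{1,1-2\theta-\nu}.
\tag{S5}
$$

**Proof roadmap.** Sections A.1–A.3 prove the three theorems. Section A.4 supplies the analytic estimates, Section A.5 the empirical estimates, and Section A.6 the estimates for small $\lambda$. Section A.7 proves the minimax lower bound.

### A.1 Proof of Theorem 1

By (3), the minimizer $z=Z_\lambda g$ satisfies
$$
\mathcal E(z,v)+\lambda\langle z,v\rangle_{\mathcal H}=\operatorname{Cov}_P(g,v),\qquad v\in\mathcal H.
\tag{S6}
$$
Thus $Z_\lambda$ is linear. Taking $v=e$ in (S6) and $v=z$ in (2) gives
$$\operatorname{Cov}_P(g,e)=-\lambda\langle f^*,z\rangle_{\mathcal H}+N(z)-(\mathcal E_n-\mathcal E)(e,z).$$
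For $\|g\|_{\mathcal G}\le1$ we have $\lambda\|z\|_{\mathcal H}^2\le A_\lambda^2$, which bounds the first term.

Let $(g_k)$ and $(v_i)$ be orthonormal bases of $\mathcal G$ and $\mathcal H$. Since $PLv=0$,
$$\mathbb E\sum_kN(Z_\lambda g_k)^2=n^{-1}\|LZ_\lambda\|_{\rm HS}^2.$$
For every $x,a\in\mathbb R^d$ we have $\sum_i(a\cdot\nabla v_i(x))^2\le K^2|a|^2$. Therefore
$$\mathbb E\sum_{i,k}\{(\mathcal E_n-\mathcal E)(v_i,Z_\lambda g_k)\}^2\le n^{-1}K^2\|w\nabla Z_\lambda\|_{\rm HS}^2.$$
Apply Markov's inequality at level $\alpha/2$ to each sum. Cauchy–Schwarz then proves (4). ∎

### A.2 Proof of Theorem 2

**Energy error.** Since $\theta<\bar\theta$, we have $\lambda\ge n^{\theta-1+c}$ for some $c>0$ and all large $n$. Lemma S5 gives
$$
\|e\|_\lambda^2=O_P(\lambda),\qquad \|e\|_\infty\lesssim\|e\|_{\mathcal H}=O_P(1).
\tag{S7}
$$

**Weak norms.** Take $\mathcal G=H^r(q^\kappa)$, with $r\in\{0,1\}$, $d>2r$ and $0<\kappa\le1$. Put $t=(r+1)/(s-1)$, which is less than one. Suppose that
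$$
\kappa-2\theta<(1-\theta)(1-t).
\tag{S8}
$$
Lemma S4 then gives $A_\lambda\lesssim h^{r+1}$ and bounds both Hilbert–Schmidt norms in (4) by $Ch^{r-d/2}$. Theorem 1 yields
$$
\|e\|_{\mathcal G^*}=O_P(h^{s+r}+n^{-1/2}h^{r-d/2})=O_P(h^{s+r}).
\tag{S9}
$$

Condition (S8) holds for every $\theta$ when $\kappa$ is small. For $\kappa=1$, it reads $\theta>1/s$ when $r=0$, and $\theta>2/(s+1)$ when $r=1$. If $\theta=1/s$, $r=0$ and $\kappa=1$, use Lemma S4 with a slightly smaller $t$. This costs an arbitrarily small power of $n$.

**Density losses.** On an event where $\|e\|_\infty$ is bounded, Taylor expansion gives
$$
\frac{\hat p_\lambda}{p^*}=1+e^\circ+\varrho,\qquad
|\varrho|\lesssim(e^\circ)^2+P(e^\circ)^2,\qquad
\mathrm{KL}(p^*\|\hat p_\lambda)=\log P\exp(e^\circ)\lesssim P(e^\circ)^2.
\tag{S10}
$$
Part 2 follows from (S9) with $r=0$ and $\kappa=1$.

For part 1, functions bounded by one have bounded norm in $L^2(q^\kappa)$. Likewise, 1-Lipschitz functions vanishing at the origin have bounded norm in $H^1(q^\kappa)$. Thus (S9), with small $\kappa$, controls the linear term in both distances. For the remainder, Lemma S1 gives
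$$P[(1+|x|)|\varrho|]\lesssim\mathcal E(e)=O_P(h^{2s-2}).$$
This is $O_P(h^{s+r})$, because $s>r+2$.

For part 3, we use the inequality of Peyre (2018):
$$W_2(p^*,p)\le2\sup\Big\{\int g\,(p-p^*):P|\nabla g|^2\le1\Big\}.$$
Lemma S1 with $\theta=0$ is a Poincaré inequality for $P$. With $\mathcal G=H^1(q)$, we obtain
$$W_2(p^*,\hat p_\lambda)\lesssim\|e\|_{\mathcal G^*}+\{P(e^\circ)^4\}^{1/2}.$$
Inequality (S13) below, with $t_j=(s-3)/(s-1)$, and (S7) give
$$\|e^\circ\|_{s-2,b+\nu}^2=O_P(h^4),\qquad b=\frac{2(1-\theta)}{s-1}.$$
Here $b<\theta$ because $\theta>2/(s+1)$. Since $s-2>d/2$, (S4) gives $\sup_x q^\theta(e^\circ)^2=O_P(h^4)$. Consequently,
$$P(e^\circ)^4\lesssim\sup_x\{q^\theta(e^\circ)^2\}\int\rho\,(e^\circ)^2=O_P(h^{2s+2}).$$
Together with (S9), this proves part 3. ∎

### A.3 Proof of Theorem 3

We may assume $\varepsilon<d/D$. For a small $\eta>0$ depending on $\varepsilon$, put
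$$h_\star=n^{-1/D+\eta},\qquad \lambda_\star=h_\star^{2s-2},\qquad \delta_n=n^{-1+d/D-\varepsilon}.$$
We take $\eta$ small enough that $h_\star=o(h_n)$.

**The truth.** Let $\phi\ge0$ be smooth, supported in the unit ball, and equal to a constant $c_0>0$ on the ball of radius $1/2$. Scale it so that all its translates have norm at most $R$. For large $n$, choose $x_n$ with $q(x_n)=n^{-1+d/D}$, and set $f^*=\phi(\cdot-x_n)$.

**Large ridge parameters.** Since $(1-\theta)(D-d)\ge2s-2$,
$$\mathbb E\,\mathcal E_n(f^*)\lessapprox q(x_n)^{1-\theta}\le\lambda_\star n^{-(2s-2)\eta}.$$
By (S1), $\hat f_\lambda=(T_n+\lambda)^{-1}T_nf^*+\hat y_\lambda$. The first term has squared norm at most $\mathcal E_n(f^*)/(4\lambda)$. Lemma S6 therefore gives
$$\sup_{\lambda\ge\lambda_\star}\|\hat f_\lambda\|_\infty\to0\quad\text{in probability}.$$
Thus $\hat p_\lambda/q\to1$ uniformly, whereas $p^*/q\to\exp(c_0)$ on the ball $B(x_n,1/2)$.

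For any $f$, with $u=\log(p_f/p^*)$, we have
$$
\mathrm{KL}(p^*\|p_f)=P[\exp(u)-1-u]\gtrsim P\min(u^2,|u|).
\tag{S11}
$$
Restricting the integral to $B(x_n,1/2)$ shows that, with high probability,
$$\inf_{\lambda\ge\lambda_\star}\mathrm{KL}(p^*\|\hat p_\lambda)\ge n^{-o(1)}q(x_n)\ge\delta_n.$$

**Small ridge parameters.** For $\lambda\le\lambda_\star$, let $\ell$ be the smallest number of the form $2^{-k}$ that is at least $\max(h,n^{-1/d})$. These values form a set $\mathcal L_n\subset[n^{-1/d},2h_\star]$ of size $O(\log n)$. Put
$$F_\ell=n^{-1/2}\ell^{s-\sigma},\qquad B_\ell=n^{-1}\ell^{-d-2},\qquad Y=\mathcal E_n(e)+\lambda\|e\|_{\mathcal H}^2.$$

Work on the events of Lemmas S7 and S8, which do not depend on $\lambda$. Inserting the test function of Lemma S7 into (2) gives
$$\sqrt Y+R\sqrt\lambda\gtrsim F_\ell/\sqrt\lambda.$$
Since $\lambda\le\ell^{2s-2}$, we have $F_\ell/\lambda\ge(n\ell^{2s+d})^{-1/2}\to\infty$ uniformly. It follows that
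$$Y\gtrsim F_\ell^2/\lambda\ge B_\ell,\qquad \lambda=o(Y),\qquad F_\ell\|e\|_{\mathcal H}\lesssim\sqrt{\lambda Y}\sqrt{Y/\lambda}=Y.$$

Taking $v=e$ in (2) gives $N(e)\ge Y-R\sqrt{\lambda Y}\ge Y/2$. If $\mathrm{KL}(p^*\|\hat p_\lambda)\le\delta_n$, Lemma S8 would instead give $N(e)=o(Y)$. This contradiction proves part 1.

**Matching upper bound.** Let $d\ge2$, let $f^*$ be any member of the ball, and take $\lambda=\lambda_\star$ and $\mathcal G=L^2(q)$. By (S1) and Lemma S6, $\|e\|_\infty=O_P(1)$, so (S10) applies. Lemmas S4 and S5 give
$$\lambda A_\lambda^2\lesssim\lambda^{1/(1-\theta)-\eta},\qquad \|e\|_{\mathcal H}^2=O_P\{h^{-d-2}/(n\lambda)\}.$$

View $Z_\lambda$ as a map into $(\mathcal H,\|\cdot\|_\lambda)$. By (S6), its adjoint is $v\mapsto(p^*/q)v^\circ$. Lemma S2(c) therefore bounds its squared Hilbert–Schmidt norm by $Ch^{2-d-\eta}$. Lemma S2(b) now gives
$$\|LZ_\lambda\|_{\rm HS}^2\lesssim h^{-d-\eta},\qquad \|w\nabla Z_\lambda\|_{\rm HS}^2\lesssim\lambda^{-\theta/(1-\theta)-\eta}h^{2-d-\eta}.$$
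Substitution into Theorem 1 yields
$$\mathrm{KL}(p^*\|\hat p_\lambda)=O_P\Big(n^{O(\eta)}\Big\{\lambda^{1/(1-\theta)}+\frac1{nh^d}+\frac{\lambda^{-1/(1-\theta)}}{(nh^d)^2}\Big\}\Big).$$
Since $(2s-2)/(1-\theta)=D-d$, each term is $n^{-1+d/D+O(\eta)}$. This proves part 2. ∎

### A.4 Weighted elliptic estimates

**Lemma S1 (Hardy and Poincaré bounds).** For $y\in H^1(\rho)$ and fixed $0<\beta<1-\theta$,
$$
\int\rho\,y^2\Big(\frac{\beta^2}4|\nabla V|^2-C\Big)\le\mathcal E(y),\qquad
\int\rho\,(1+|x|^2)(y^\circ)^2\lesssim\mathcal E(y).
\tag{S12}
$$

*Proof.* Write $\rho=\exp(-U)$. For compactly supported $y$, expand $\int\rho|\nabla y-y\nabla U/2|^2\ge0$ and integrate by parts. This gives
$$\mathcal E(y)\ge\int\rho\,y^2\big(\tfrac14|\nabla U|^2-\tfrac12\Delta U\big).$$
Here $\nabla U=(1-\theta)\nabla V-\nabla f^*$, and $\Delta U$ is bounded. The first inequality follows, and it extends to $H^1(\rho)$ by truncation and Fatou's lemma.

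Since $|\nabla V|\ge c|x|-C$, there is a fixed ball $B$ with
$$\int\rho(1+|x|^2)y^2\lesssim\mathcal E(y)+\int_By^2.$$
Apply this to $y-a$, where $a$ is the average of $y$ on $B$, and use the Poincaré inequality on $B$. Finally, $|Py-a|^2\lesssim\int\rho(y-a)^2$ because $p^*\lesssim\rho$. ∎

Lemma S1 and (S4) give $\|v^\circ\|_{1,1-\theta+\nu}^2+\lambda\|v^\circ\|_{s,\nu}^2\lesssim\|v\|_\lambda^2$. Now use $a^{1-t}b^t\le a+b$. For any choice of $t_j\in[0,1]$,
$$
\sum_\iota2^{2j}(h2^j)^{(2s-2)t_j}\,q_\iota^{(1-\theta)(1-t_j)+\nu}\,(v^\circ_\iota)^2\lesssim\|v\|_\lambda^2.
\tag{S13}
$$

**Lemma S2 (Operator bounds).** Let $\lambda\le1$. For maps from $(\mathcal H,\|\cdot\|_\lambda)$ to $L^2(P)$, the following hold.

- (a) If $\theta<\bar\theta$, then $\|L\|_{\rm HS}^2+\|w\nabla\|_{\rm HS}^2\lesssim h^{-d-2}$.
- (b) If $\theta<1/s$, then $\|L\|_{\rm op}^2\lesssim h^{-2}$. Also, $\|w\nabla\|_{\rm op}^2\lesssim\lambda^{-t}$ for each $t\in(\theta/(1-\theta),1]$.
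- (c) If $d\ge2$, then $\|v\mapsto v^\circ\|_{\rm HS}^2\lesssim h^{2-d-\eta}$ for each $\eta\in(0,1)$.

*Proof.* Let $a_\iota$ be the weights in (S13). If $\|Mv\|^2\lesssim\sum_\iota b_\iota(v_\iota^\circ)^2$, then
$$\|M\|_{\rm HS}^2\lesssim\sum_\iota b_\iota/a_\iota,\qquad \|M\|_{\rm op}^2\lesssim\sup_\iota b_\iota/a_\iota.$$
For the weights $b_\iota$ in (S5), the power of $q_\iota$ in the ratio is positive when $t_j>\theta/(1-\theta)$ and $\nu$ is small.

For (a), level $j$ then contributes at most $C2^{j(d+2)}(h2^j)^{-(2s-2)t_j}$. The condition $\theta<\bar\theta$ allows a fixed $t$ with
$$\frac\theta{1-\theta}<t<\frac{d+2}{2s-2}<1.$$
Take $t_j=t$ for $2^j\le1/h$, and $t_j=1$ otherwise. Both geometric sums are $O(h^{-d-2})$.

For (b), take $t_j=1/(s-1)$ for $L$, and $t_j=t$ for $w\nabla$.

For (c), (S4) allows $b_\iota=q_\iota^{1-\nu}$. For $t_j>0$, level $j$ contributes at most $C2^{j(d-2)}(h2^j)^{-(2s-2)t_j}$. Take $t_j=\eta/(2s-2)$ for $2^j\le1/h$, and $t_j=1$ otherwise. ∎

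**Lemma S3 (Regularity of the dual solution).** Let $r\in\{0,1\}$, $0<\kappa\le1$ and $b>\max(\kappa-2\theta,0)$. Then
$$\|z_g\|_{r+2,b}\lesssim\|g\|_{H^r(q^\kappa)}.$$

*Proof.* Normalize $g$ and write $z=z_g$. Equation (3) and Lemma S1 give $\|z\|_{H^1(\rho)}\lesssim1$. The equation is the weak form of
$$-\Delta z-\nabla\log\rho\cdot\nabla z=G,\qquad G=q^\theta g^\circ.$$
Choose $b'\in(0,b)$ with $\kappa-2\theta\le b'\le1-\theta$. Then $\|G\|_{L^2(q^{b'})}+\|G\|_{H^r(q^{b'+\nu})}\lesssim1$.

We use the weighted identity of Agmon (1982). Put
$$\gamma=1-\theta-b',\qquad \chi=\exp\{\gamma\min(V,m)/2\},\qquad y=\chi z.$$
Testing (3) with $\chi^2z$ gives
$$\mathcal E(y)=\int\rho\,\chi Gy+\int\rho\,z^2|\nabla\chi|^2\le C\|y\|_{L^2(\rho)}+\frac{\gamma^2}4\int\rho\,y^2|\nabla V|^2.$$
Apply (S12) with $\gamma<\beta<1-\theta$. Since $|\nabla V|\to\infty$, there is a fixed ball $B$ such that
$$\|y\|_{L^2(\rho)}^2\lesssim\|y\|_{L^2(\rho)}+\int_Bz^2,$$
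uniformly in $m$. Letting $m\to\infty$ gives $\|z\|_{L^2(q^{b'})}\lesssim1$.

Let $B_x$ be the ball of radius $1/(1+|x|)$ about $x$. After rescaling $2B_x$ to unit size, the drift is bounded and Lipschitz, uniformly in $x$. Interior elliptic regularity (Gilbarg and Trudinger, 2001, Section 8.3) gives
$$\|z\|_{H^{r+2}(B_x)}\lesssim(1+|x|)^{r+2}\big\{\|z\|_{L^2(2B_x)}+\|G\|_{H^r(2B_x)}\big\}.$$
Square, multiply by $q(x)^{b'+2\nu}/|B_x|$, and integrate in $x$. By (S2), $\|z\|_{H^{r+2}(q^{b'+3\nu})}\lesssim1$. Now apply (S4), with $b'+4\nu\le b$. ∎

**Lemma S4 (Approximation of the dual solution).** Let $\theta<\bar\theta$, $\lambda\le1$ and $\mathcal G=H^r(q^\kappa)$, with $r,\kappa$ as in Lemma S3 and $d>2r$. Then $A_\lambda\lesssim1$. If $0\le t\le(r+1)/(s-1)$ satisfies (S8), then
$$A_\lambda^2\lesssim\lambda^t,\qquad \|LZ_\lambda\|_{\rm HS}^2+\|w\nabla Z_\lambda\|_{\rm HS}^2\lesssim h^{2r-d}+\lambda^th^{-d-2}.$$

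*Proof.* The choice $v=0$ gives $A_\lambda\lesssim1$. Let $\Pi$ retain the wavelets in the finite set
$$\Lambda=\{\iota:(h2^j)^{2s-2}\le q_\iota^{1-\theta}\}.$$
For $z=z_g$ with $\|g\|_{\mathcal G}\le1$, (S4) and Lemma S3 give
$$
\begin{aligned}
\mathcal E(z-\Pi z)+\lambda\|\Pi z\|_{\mathcal H}^2
&\lesssim\sum_\iota2^{2j}q_\iota^{-\nu}\min\{q_\iota^{1-\theta},(h2^j)^{2s-2}\}\,z_\iota^2\\
&\le\lambda^t\|z\|_{r+2,(1-\theta)(1-t)-\nu}^2\lesssim\lambda^t.
\end{aligned}
$$
This bounds $A_\lambda^2$.

The quadratic objective at $\Pi z$ exceeds its minimum by $\|\Pi z-Z_\lambda g\|_\lambda^2$, so this quantity is also $O(\lambda^t)$. By Lemma S2(a), the map $g\mapsto Z_\lambda g-\Pi z_g$ contributes $O(\lambda^th^{-d-2})$ to the squared Hilbert–Schmidt norms.

It remains to treat $g\mapsto\Pi z_g$. Lemma S3 bounds $g\mapsto z_g$ into the norm $\|\cdot\|_{r+2,1-2\theta+\nu}$. By (S5), the contribution is at most
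$$C\sum_{\iota\in\Lambda}2^{-2jr}q_\iota^{-2\nu}.$$
On $\Lambda$ we have $2^j\lesssim1/h$ and $1\le q_\iota^{(1-\theta)/(4s-4)}(h2^j)^{-1/2}$. For small $\nu$, the sum is therefore at most
$$C\sum_{2^j\lesssim1/h}2^{j(d-2r)}(h2^j)^{-1/2}\lesssim h^{2r-d}.\qquad∎$$

### A.5 Empirical bounds

Define
$$\Xi_\lambda=\|(T+\lambda)^{-1/2}(T_n-T)(T+\lambda)^{-1/2}\|_{\rm op},\qquad U_\lambda=\sup_{\|v\|_\lambda\le1}N(v).$$
Both quantities are nonincreasing in $\lambda$. The next lemma follows the usual operator analysis of kernel ridge regression (Caponnetto and De Vito, 2007), with a truncation for the unbounded weight.

**Lemma S5 (Energy error).** Let $\theta<\bar\theta$, and let $\lambda\in[n^{\theta-1+c},1]$ be deterministic, with $c>0$ fixed. Then $\Xi_\lambda^2\lessapprox n^{\theta-1}/\lambda$ with high probability. Moreover,
$$\mathbb EU_\lambda^2\lesssim h^{-d-2}/n,\qquad \|e\|_\lambda^2=O_P(\lambda+h^{-d-2}/n).$$

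*Proof.* We use the following form of the matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Suppose independent centered self-adjoint matrices have norm at most $\beta$, and their total second moment is dominated by $\Sigma$. For $a\ge\|\Sigma\|^{1/2}+\beta/3$, their sum has norm at least $a$ with probability at most
$$8\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{a^2/2}{\|\Sigma\|+\beta a/3}\Big).$$
The bound extends to trace-class operators by finite-dimensional approximation.

Let $T_x$ represent the form $w(x)\nabla u(x)\cdot\nabla v(x)$, and put
$$M_i=1_{S_n}(X_i)(T+\lambda)^{-1/2}T_{X_i}(T+\lambda)^{-1/2}.$$
These operators are positive, and $\|\mathbb EM_i\|\le1$. By (S3), $\operatorname{tr}M_i\le\beta$ for some $1\le\beta\lessapprox n^\theta/\lambda$.

Take $\Sigma=n\beta(\mathbb EM_1+\Pi_1)$, where $\Pi_1$ is a rank-one orthogonal projection. Its norm lies in $[n\beta,2n\beta]$, and its trace is at most $n\beta(\beta+1)$. Hence the centered average of the $M_i$ has norm $O(\sqrt{\beta\log n/n})$ with high probability. By (S3), the truncation changes the mean by $\lessapprox n^{\theta-1}/\lambda$. This proves the bound on $\Xi_\lambda$.

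Next, $\mathbb EU_\lambda^2=\|L\|_{\rm HS}^2/n$, and Lemma S2(a) applies. When $\Xi_\lambda\le1/2$, taking $v=e$ in (2) gives $\|e\|_\lambda\le2(R\sqrt\lambda+U_\lambda)$. ∎

**Lemma S6 (Uniform smallness of the noise).** Let $\theta<1/s$, and let $\lambda_\star$ be as in Section A.3. Then $\sup_{\lambda\ge\lambda_\star}\|\hat y_\lambda\|_\infty\to0$ in probability.

*Proof.* The definition of $D$ gives
$$(1-\theta)D>2s-2,\qquad D\ge2s,\qquad (2-\theta)D\ge4s+d-2.$$
By the first inequality, $n^{\theta-1}/\lambda_\star$ is a negative power of $n$, so Lemma S5 applies at $\lambda_\star$.

Put $y_\lambda=(T+\lambda)^{-1}N$. By the resolvent identity and monotonicity, with high probability,
$$\sup_{\lambda\ge\lambda_\star}\|\hat y_\lambda-y_\lambda\|_{\mathcal H}^2\le4\,\Xi_{\lambda_\star}^2U_{\lambda_\star}^2/\lambda_\star\lessapprox n^{\theta-2}h_\star^{-(4s+d-2)}.$$
By the third inequality, this is a negative power of $n$.

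Define $\tilde N(v)=(P_n-P)[1_{S_n}Lv]$ and $\tilde y_\lambda=(T+\lambda)^{-1}\tilde N$. When all observations lie in $S_n$, (S3) gives $\|y_\lambda-\tilde y_\lambda\|_{\mathcal H}\lessapprox n^{\theta-1}/\lambda$. It remains to bound $\tilde y_\lambda$.

Fix $\lambda\in[\lambda_\star,1]$. Let $k\in\mathcal H$ represent evaluation at $x$ of a function or of one of its first derivatives. The corresponding value of $\tilde y_\lambda$ is $\tilde N(\zeta)$, where $\zeta=(T+\lambda)^{-1}k$. We have $\|\zeta\|_\lambda^2\lesssim1/\lambda$ and $\|\zeta\|_{\mathcal H}\lesssim1/\lambda$.

By Lemma S2(b), the variance of $\tilde N(\zeta)$ is at most $C/(nh^{2s})\le Cn^{-2s\eta}$. By (S3), each of its independent summands is $\lessapprox n^{\theta-1}/\lambda$ in absolute value. For centered summands bounded by $\beta$ with total variance $a$, Rosenthal's inequality bounds the $m$th absolute moment of the sum by $C_m(a^{m/2}+\beta^{m-2}a)$. Hence, for some $c>0$ and all $m\ge2$,
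$$\mathbb E|\tilde N(\zeta)|^m\le C_m\,n^{-c(m-2)}\,\mathbb E\tilde N(\zeta)^2.$$
Since $\theta<1/2$, we have $\mathbb E\|\tilde N\|_{\mathcal H}^2\lesssim1/n$. Integration over $x$ gives
$$\mathbb E\|\tilde y_\lambda\|_{W^{1,m}(\mathbb R^d)}^m\lesssim n^{-c(m-2)}\,\mathbb E\|\tilde y_\lambda\|_{\mathcal H}^2\lesssim n^{1-c(m-2)}.$$
For a large fixed $m>d$, Sobolev embedding yields $\mathbb E\|\tilde y_\lambda\|_\infty^m\lesssim n^{-2}$.

A union bound now controls the at most $n$ values of $\lambda\ge\lambda_\star$ for which $1/\lambda$ is an integer. The remaining values are covered by
$$\|\tilde y_\lambda-\tilde y_{\lambda'}\|_{\mathcal H}\le|1/\lambda-1/\lambda'|\,\|\tilde N\|_{\mathcal H},$$
with the convention $\tilde y_\infty=0$. ∎

### A.6 Estimates for small ridge parameters

Both lemmas use the notation of Section A.3. Neither requires $\mathcal E_n$ to approximate $\mathcal E$, so they apply to arbitrarily small $\lambda$.

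**Lemma S7 (Test functions correlated with the noise).** With high probability, for every $\lambda\le\lambda_\star$ there is a nonzero $v\in\mathcal H$ such that
$$N(v)\gtrsim\lambda^{-1/2}F_\ell\,\{\mathcal E_n(v)+\lambda\|v\|_{\mathcal H}^2\}^{1/2}.$$

*Proof.* Partition $[0,1]^d$ into cells of side $\ell$. Consider a signed sum $v$ of rescaled copies of a fixed smooth bump, with at most one copy inside each cell. Its derivatives of order $k$ are $O(\ell^{-k})$. Hence $\mathcal E_n(v)\lesssim\ell^{-2}$, and interpolation gives $\|v\|_{\mathcal H}\lesssim\ell^{-s}$.

Suppose first that $h\ge n^{-1/d}$, so that $\lambda\asymp\ell^{2s-2}$. Place a bump $\phi_k$ at the center of each cell. Then $|L\phi_k|\lesssim\ell^{-2}$ and $P(L\phi_k)^2\asymp\ell^{d-4}$, because the Laplacian dominates for small $\ell$. Since $n\ell^d\ge1$, we have $\mathbb EN(\phi_k)^4\lesssim\{\mathbb EN(\phi_k)^2\}^2$. Hölder's inequality then gives
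$$\mathbb E\sum_k|N(\phi_k)|\gtrsim n^{-1/2}\ell^{-\sigma}.$$
Changing one observation changes this sum by $O(\ell^{-2}/n)$. By McDiarmid's inequality, the sum exceeds half its mean except with probability $\exp(-c\ell^{-d})$. Take a union bound over $\mathcal L_n$, and set
$$v=\sum_k\operatorname{sign}\{N(\phi_k)\}\,\phi_k.$$
Then $N(v)\gtrsim n^{-1/2}\ell^{-\sigma}$ and $\mathcal E_n(v)+\lambda\|v\|_{\mathcal H}^2\lesssim\ell^{-2}$, as required.

Suppose next that $h<n^{-1/d}$, so that $\ell\asymp n^{-1/d}$. With probability bounded below, a given cell contains exactly one observation, and that observation lies in the concentric cube of half the side. By McDiarmid's inequality, at least $cn$ cells have this property with high probability.

In each such cell, center at the observation a bump with zero gradient and negative Laplacian at its center. Their sum $v$ satisfies $\mathcal E_n(v)=0$ and $N(v)\gtrsim\ell^{-2}$. Since $F_\ell\asymp\ell^{s-2}$, the claim follows. ∎

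**Lemma S8 (Accurate densities have little noise correlation).** Let $\theta<1/s$, and let $\eta$ be small enough. With high probability, for all $\ell\in\mathcal L_n$ and all $f\in\mathcal H$ with $\mathrm{KL}(p^*\|p_f)\le\delta_n$,
$$|N(f-f^*)|\le o(1)\,\{F_\ell\|f-f^*\|_{\mathcal H}+B_\ell\}.$$

*Proof.* Put $u=\log(p_f/p^*)$. It differs from $f-f^*$ by a constant of size at most $\|f-f^*\|_\infty$. Hence $\|u\|_{s,\nu}\lesssim\|f-f^*\|_{\mathcal H}$. Its wavelet series converges locally in $C^2$, so
$$N(f-f^*)=\sum_\iota u_\iota N(\psi_\iota).$$
Put $J=n^\eta/\ell$, and split the sum according to
$$\Gamma=\{\iota:2^j\le Jq_\iota^{1/(2s)}\}.$$

*High frequencies.* By Cauchy–Schwarz, the sum outside $\Gamma$ is at most $\|u\|_{s,\nu}\,\Omega_\ell$, where
$$\Omega_\ell^2=\sum_{\iota\notin\Gamma}2^{-2js}q_\iota^{-\nu}N(\psi_\iota)^2.$$
By (S5),
$$\mathbb E\Omega_\ell^2\lesssim n^{-1}\sum_{\iota\notin\Gamma}2^{-j(2s-4)}q_\iota^{1-2\theta-2\nu}.$$
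Outside $\Gamma$ we have $2^{-j(2s-4)}\le J^{4-2s}q_\iota^{-1+2/s}$. Use this for levels with $2^j\le J$. The remaining power of $q_\iota$ is positive because $\theta<1/s$. Summing the other levels directly gives
$$\mathbb E\Omega_\ell^2\lesssim n^{-1}J^{d+4-2s}=n^{-2\eta(s-\sigma)}F_\ell^2.$$
Markov's inequality and a union bound give $\Omega_\ell=o(F_\ell)$ on all of $\mathcal L_n$, with high probability.

*Low frequencies.* When all observations lie in $S_n$, only wavelets whose support meets $S_n$ contribute. There are polynomially many such indices in $\Gamma$, and they satisfy $1/n\lessapprox q_\iota\lesssim1$. The scalar Bernstein inequality gives, for all of them at once and with high probability,
$$|N(\psi_\iota)|\lessapprox q_\iota^{-\theta}2^{2j}\{(q_\iota/n)^{1/2}+2^{jd/2}/n\}.$$

Group these indices by level and by the unit lattice cube containing $x_\iota$. There are $n^{o(1)}$ groups. Consider one group. Let $a$ be the value of $q$ at the center of its cube, and let $Q$ be a fixed enlargement of that cube. By (S11),
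$$\sum_{\rm group}|u_\iota|\lesssim2^{jd/2}\int_Q|u|\lessapprox2^{jd/2}\{(\delta_n/a)^{1/2}+\delta_n/a\}.$$
Multiply the last two bounds, and use $\delta_n\ge1/n$, $1/n\lessapprox a$ and $\sigma\le d+2$. Up to a factor $n^{o(1)}$, the group contributes at most
$$
a^{-\theta}2^{j\sigma}(\delta_n/n)^{1/2}+a^{-\theta}2^{j(d+2)}\delta_n(na)^{-1/2}.
\tag{S14}
$$

Now insert $2^j\lessapprox Ja^{1/(2s)}$. Since $\sigma/(2s)>\theta$, the first term of (S14) is, up to $n^{o(1)}$, at most
$$n^{\sigma\eta}B_\ell\,(n\delta_n\ell^d)^{1/2}\lesssim B_\ell\,n^{-\varepsilon/2+(d+2)\eta}.$$
The second term is, up to $n^{o(1)}$, at most
$$n^{(d+2)\eta}B_\ell\;\delta_n\sqrt n\;a^{(d+2)/(2s)-\theta-1/2}.$$
This is a power of $a$, so it suffices to evaluate it at $a=1$ and $a=1/n$. Using $D\ge2s$, we obtain the bound
$$n^{(d+2)\eta}B_\ell\max\{n^{d/D-1/2},\,n^{\theta-1/s}\}.$$
Both exponents in the maximum are negative, because $D>2d$ and $\theta<1/s$. For small $\eta$, the sum over all groups is $o(B_\ell)$. ∎

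### A.7 Minimax lower bound

The construction is standard (Tsybakov, 2009; Niles-Weed and Berthet, 2022). We check that it fits inside the present model.

**Proposition S1 (Minimax lower bound).** Under Assumptions 1–2, there is $c>0$ such that, for all large $n$,
$$\inf_{\tilde p}\sup_{f^*}\Pr\{\mathrm{TV}(p^*,\tilde p)\ge ch_n^s\}\ge\tfrac12,\qquad
\inf_{\tilde p}\sup_{f^*}\Pr\{W_1(p^*,\tilde p)\ge ch_n^{s+1}\}\ge\tfrac12.$$
The infimum is over all estimators. Consequently, the rates $h_n^{2s}$, $h_n^s$ and $h_n^{s+1}$ cannot be improved in KL, Hellinger and $W_2$ loss, respectively.

*Proof.* Partition $[0,1]^d$ into $m=\ell^{-d}$ cells of side $\ell\asymp h_n$. In cell $k$, place a rescaled copy $\phi_k$ of a fixed nonzero smooth bump with integral zero. Put
$$f_\omega=a\sum_k\omega_k\phi_k,\qquad a=c_1\ell^s,\qquad \omega\in\{0,1\}^m.$$
For small $c_1$, all these functions have norm at most $R$. The Varshamov–Gilbert bound gives at least $2^{m/8}$ vectors $\omega$ with pairwise Hamming distance at least $m/8$.

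For two of them, let $g=(f_\omega-f_{\omega'})/a$. Then $\|g\|_\infty\lesssim1$ and $\|\nabla g\|_\infty\lesssim1/\ell$. Also $\operatorname{Var}_q(g)\gtrsim\int g^2\gtrsim1$, since $q$ is bounded below on the cube and $\int g=0$. Taylor expansion gives
$$\int g\,(p_{f_\omega}-p_{f_{\omega'}})=a\operatorname{Var}_q(g)+O(a^2)\gtrsim a.$$
The two densities are therefore separated by $ca$ in total variation and by $ca\ell$ in $W_1$. The KL divergence between their $n$-fold products is $O(na^2)=O(c_1^2m)$. For small $c_1$, Fano's inequality proves both claims.

The remaining statements follow from Pinsker's inequality, the bound of total variation by Hellinger distance, and $W_1\le W_2$. ∎
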